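# The Blind Spot of Sequential Conditioning: The Critical Signal Exponent for Forward Selection in Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

SUMMARY: Sequential conditioning builds a generalized linear model one variable at a time and stops by an extended Bayesian information criterion (EBIC). With $\log p=n^{\zeta}$, Zheng, Hong and Li (2020) proved that it retains all signals of size $n^{-\alpha}$ when $\alpha<1/6-\zeta/2$. We find the limit of this guarantee under their structural conditions: bounded covariates, bounded sparse eigenvalues and $\ell_1$-bounded least false parameters. For $0<\zeta<1$ and a fixed EBIC constant $\eta>1$, the critical exponent is $\min\{1/3,(1-\zeta)/2\}$. With $s$ true variables, signals of larger order than $\{(s\log s+\log p)/n\}^{1/2}$ suffice. Conversely, when $\log n\ll\log p\ll s\ll(n/\log n)^{1/3}$, we construct a design with bounded condition number on which one variable is missed, whatever its coefficient in an interval of length of order $(s/n)^{1/2}$. The selection path carries out a binary search that cancels this variable's effect with sampling noise. Both results also hold for orthogonal matching pursuit and forward regression.

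Key words: adaptive data analysis; extended Bayesian information criteria; forward regression; lower bounds; sequential conditioning; sure screening.

## 1. Introduction

Marginal screening (Fan and Lv, 2008) overlooks variables whose effects appear only after adjustment. Conditional screening (Barut et al., 2016) can find them, given a suitable conditioning set. The sequential conditioning (SC) method of Zheng et al. (2020) learns that set from the data. Without a partial orthogonality assumption, their guarantee allows order $n^{2\alpha}$ steps for signals of size $n^{-\alpha}$, and requires $n^{2\alpha}\log p=o(n^{1/3})$. This is far from the usual detection level $(\log p/n)^{1/2}$.

Related procedures have been studied extensively. Wang (2009) and Zhang et al. (2018) proved sure screening for forward regression and iterated screening. Zhang (2009) and Ing and Lai (2011) proved selection consistency under $\ell_1$ restrictions on the regression of one covariate on others. Zhang (2011a) reached the detection level in linear models by adding backward steps. For a purely forward method under sparse eigenvalue conditions alone, the best guarantee we know comes from the $\ell_2$ bound of Zhang (2011b). It needs coefficients of order $(s\log p/n)^{1/2}$.

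These results leave two questions open. First, must $s$ multiply $\log p$? Second, is any polynomial dependence on $s$ necessary? The lower bounds of Foster et al. (2015), Somani et al. (2018) and Lin et al. (2026) concern how many variables must be selected on difficult designs. That of Chen et al. (2026) concerns signals and noise chosen with knowledge of the design matrix. They do not settle either question for independent samples with a bounded condition number.

We answer both. First, the level $\{(s\log s+\log p)/n\}^{1/2}$ suffices, because the number of models that SC can visit does not depend on $p$. Second, the term $(s/n)^{1/2}$ is necessary. The failure holds on a whole cube of coefficient vectors, so it is not an accidental cancellation that a faithfulness assumption would exclude. It occurs even when marginal screening keeps every true variable.

Two ideas come from the study of data reuse (Freedman, 1983; Blum and Hardt, 2015; Dwork et al., 2015). One is that $m$ noise-driven choices can accumulate a bias of order $(m/n)^{1/2}$. The other is that counting possible outputs controls such bias. Our contribution is to bound the count for forward selection, and to build a design on which the algorithm itself adjusts the bias to cancel an unknown coefficient.

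Section 2 defines the procedures, Section 3 states the results, and Section 4 gives the construction. Section 5 discusses what remains open. All proofs are in the Supporting Information at the end.

## 2. Sequentially Conditional Selection

We observe $n$ independent copies of $(\mathbf X,Y)$, where $\mathbf X=(X_0,\dots,X_p)^{\mathrm T}$, $p\ge n$ and $X_0=1$. The other covariates have mean zero and variance one. Given $\mathbf X$, the response has density
$$\exp\{Y\mathbf X^{\mathrm T}\boldsymbol\beta_*-b(\mathbf X^{\mathrm T}\boldsymbol\beta_*)+A(Y)\}.$$
The cumulant function $b$ is fixed and finite on $\mathbb R$, hence smooth, and $b''>0$. This covers linear, logistic and Poisson regression. Write $\mu=b'$ and $\sigma_0=b''(0)$. The true model is $\mathcal M=\{0\}\cup\{j:\beta_{j*}\ne0\}$, and $s=|\mathcal M|-1\ge1$.

Let $\mathbb E_n$ denote the sample mean and put $\ell(\boldsymbol\beta)=\mathbb E_n\{Y\mathbf X^{\mathrm T}\boldsymbol\beta-b(\mathbf X^{\mathrm T}\boldsymbol\beta)\}$. Every model $S$ contains $0$. Among vectors supported on $S$, $\widehat{\boldsymbol\beta}_S$ maximizes $\ell$, and the least false parameter $\boldsymbol\beta_S^*$ maximizes $E\ell$. The population and sample scores are
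$$g_j(S)=E[X_j\{Y-\mu(\mathbf X^{\mathrm T}\boldsymbol\beta^*_S)\}],\qquad \widehat g_j(S)=\mathbb E_n[X_j\{Y-\mu(\mathbf X^{\mathrm T}\widehat{\boldsymbol\beta}_S)\}].$$
With $\mathbf e_j$ the $j$th unit vector, the offset gain and the refitted gain are
$$u_j(S)=\sup_t\ell(\widehat{\boldsymbol\beta}_S+t\mathbf e_j)-\ell(\widehat{\boldsymbol\beta}_S),\qquad \bar u_j(S)=\ell(\widehat{\boldsymbol\beta}_{S\cup\{j\}})-\ell(\widehat{\boldsymbol\beta}_S).$$

Start from $S_0=\{0\}$ and set $S_{k+1}=S_k\cup\{j\}$, where $j\notin S_k$ maximizes

- $u_j(S_k)$ for SC;
- $|\widehat g_j(S_k)|$ for orthogonal matching pursuit (OMP);
- $\bar u_j(S_k)$ for forward regression (FR).

The EBIC (Chen and Chen, 2008) returns $\widehat{\mathcal M}=S_k$ at the first $k$ for which the chosen $j$ has
$$2\bar u_j(S_k)<(\log n+2\eta\log p)/n. \tag{1}$$
The procedure also stops if a required fit does not exist. Every result below holds for each of the three rules.

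## 3. Theoretical Properties

We use the conditions of Zheng et al. (2020), without their restrictions on growth rates. The integer $\rho$ and the signal level $\delta>0$ may vary with $n$. The other constants are fixed.

(A) $\|\boldsymbol\beta_S^*\|_1\le L$ whenever $|S|\le\rho$, and $|\mathcal M|\le\rho$.

(B) $\|\mathbf X\|_\infty\le K$.

(C) The error $e=Y-\mu(\mathbf X^{\mathrm T}\boldsymbol\beta_*)$ satisfies $E(|e|^q\mid\mathbf X)\le q!M^q$ for integers $q\ge2$.

(D) The eigenvalues of $E(\mathbf X_S\mathbf X_S^{\mathrm T})$ lie in $[\kappa_{\min},\kappa_{\max}]\subset(0,\infty)$ whenever $|S|\le\rho$.

(E) $D_S:=\max_{j\in\mathcal M\setminus S}|g_j(S)|\ge\delta$ whenever $|S|\le\rho$ and $\mathcal M\not\subseteq S$.

Condition (C) is stated conditionally on $\mathbf X$. It follows from (A) and (B), which bound the natural parameter. Lemma 1 shows that the conditions force $s=O(1/\delta)$.

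**Theorem 3.1.** *There are constants $C_0,C_1,\eta_0$, depending only on $b$ and the constants in* (A)–(D)*, with the following property. Suppose that* (A)–(E) *hold with $\rho\ge C_0s$, and that*
$$s\log s+\log p=o(n\delta^2).$$
*Fix $\eta\ge0$. With probability tending to one, $\mathcal M\subseteq S_k$ for some $k\le C_1s$, and $\mathcal M\subseteq\widehat{\mathcal M}$. If $\eta\ge\eta_0$, then also $|\widehat{\mathcal M}|\le2C_1s$ with probability tending to one.*

The next theorem shows that the dependence on $s$ is correct up to the factor $\log s$. Put $\nu=(\log p/n)^{1/2}$.

**Theorem 3.2.** *Let $m=m_n$ be integers with*
$$\log n=o(\log p),\qquad \log p=o(m),\qquad m^3\log n=o(n),$$
*and put $\gamma_n=\{m/(\sigma_0n)\}^{1/2}$. There is an absolute constant $B>2$ and, for large $n$, a distribution of $\mathbf X$ and a set $\mathcal A\subseteq\{2,\dots,p\}$ with $2m\le|\mathcal A|<11m$, such that the following statements hold uniformly over the cube*
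$$|\beta_{1*}|\le\gamma_n,\qquad |\beta_{j*}-B\gamma_n|\le\gamma_n\ \ (j\in\mathcal A),\qquad \beta_{j*}=0\ \text{ otherwise}. \tag{2}$$

(i) *Conditions* (A)–(D) *hold with $\rho=p+1$, $L=1$, $K=2$ and absolute eigenvalue bounds. If $\beta_{1*}\neq0$, then* (E) *holds with $\delta=c|\beta_{1*}|$, where $c>0$ depends only on $b$.*

(ii) *With probability tending to one, the path run without a stopping rule does not recruit $X_1$ in its first $\lfloor n^{1/3}\rfloor$ steps.*

(iii) *For fixed $\eta>1$, with probability tending to one, $\mathcal A\subseteq\widehat{\mathcal M}$, $|\widehat{\mathcal M}|\le16m$ and $1\notin\widehat{\mathcal M}$.*

(iv) *If $|\beta_{1*}|/\nu\to\infty$, then, with probability tending to one, every true variable is among the $32m$ covariates having the largest absolute sample covariance with $Y$.*

Since $\gamma_n/\nu\to\infty$, the missed effect can lie far above the detection level. By (ii), no stopping rule returning at most $n^{1/3}$ variables repairs the failure.

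**Corollary 3.1.** *Let $\log p\asymp n^\zeta$ with $0<\zeta<1$, let $\delta=n^{-\alpha}$ with $\alpha>0$, and fix $\eta>1$. Put*
$$\alpha^*=\min\{1/3,\ (1-\zeta)/2\}.$$
*If $\alpha<\alpha^*$, then $P(\mathcal M\subseteq\widehat{\mathcal M})\to1$ for every sequence of models satisfying* (A)–(E) *with $\rho\ge C_0s$. If $\alpha>\alpha^*$, then $P(\mathcal M\subseteq\widehat{\mathcal M})\to0$ for some sequence satisfying* (A)–(E) *with $\rho=p+1$.*

For comparison, Corollary 3.1 of Zheng et al. (2020) gives $\alpha<1/6-\zeta/2$. The level $(s\log p/n)^{1/2}$ gives $\alpha<(1-\zeta)/3$.

## 4. Construction of the Example

Fix a sufficiently small absolute constant $\varepsilon>0$, and set $B=3\varepsilon^{-3}$. Define
$$\tau=2(\sigma_0\log n/n)^{1/2},\qquad \Gamma_r=2\sigma_0\gamma_n(0.8)^{r-1},\qquad m_r=\lceil m(0.8)^{r-1}\rceil,\qquad c_r=50\tau/\Gamma_r.$$
Let $J$ be the largest $r$ with $c_r\le\varepsilon$. For large $n$, we have $1\le J=O(\log m)$ and $m_J\ge m^{1/2}$.

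The design has *stages* $r=1,\dots,J$, and stage $r$ has *cells* $l=0,\dots,m_r$. The variable $X_1$ and all variables named $V$, $U$ or $W$ are independent symmetric signs. We describe one stage and suppress its index. Let $V_-$ denote $V_0$ of the preceding stage, with $V_-=0$ in stage 1.

*Signals.* Cell $l$ has two true variables,
$$P_l=\varepsilon V_l+(1-\varepsilon^2)^{1/2}U_l,\qquad Q_l=\varepsilon V_l-(1-\varepsilon^2)^{1/2}U_l.$$
The signals of all stages form $\mathcal A$. A cell is *complete* once both its signals have been recruited.

There are three kinds of inactive *decoys*. Each decoy $X_j$ has its own component $N_j=W_j+a_jX_1$, and a weight $w_j>0$ chosen to make its variance one.

*Sensors.* For each direction $d\in\{1,-1\}$ there is one sensor,
$$X_j=1.1\varepsilon(V_0-V_-/2)+w_jN_j,\qquad a_j=dc_r.$$
We write $N^d$ and $W^d$ for its $N_j$ and $W_j$.

*Pushers.* For each $l\ge1$ and each direction $d$ there are two twin pushers, with $a_j=dm^{-1/2}$ and
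$$X_j=\begin{cases}1.2\varepsilon(V_l-V_{l-d}/2)-U_l/2+w_jN_j,&1\le l-d\le m_r,\\[2pt] 0.65\varepsilon V_l-N^d/2-U_l/2+w_jN_j,&\text{otherwise}.\end{cases}$$
The second line defines the *initial* pushers. They lie in cell 1 for $d=1$, and in cell $m_r$ for $d=-1$.

*Closer.* Cell 0 has one closer,
$$X_j=1.15\varepsilon(V_0-V_1/2)-U_0/2+w_jN_j,\qquad a_j=0.$$

Up to $O(\varepsilon)$, the weight $w_j$ equals $1$ for sensors, $1/\sqrt2$ for initial pushers, and $\sqrt3/2$ otherwise. For large $n$ there are fewer than $11m$ signals and at most $21m$ decoys. Together with $X_1$, they form the set $\mathcal D$. All remaining covariates are independent symmetric signs, called *fillers*.

The mechanism is as follows. At each stage the algorithm first chooses a sensor, whose direction records the sign of the current score of $X_1$. The sensor starts a run through the cells from one end. In each cell, the algorithm chooses the twin more correlated with the noise, and then recruits both signals. Each such choice moves the score of $X_1$ against the recorded sign, by an average amount of order $(mn)^{-1/2}$. The runs shorten geometrically, so the score approaches zero from any starting value in its range.

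## 5. Concluding Remarks

Under (A)–(E), the exponent $1/6$ can be raised to $1/3$ when the dimension permits, and no further. The obstruction is the reuse of observations across steps. In the example, every model that omits $X_1$ satisfies the population signal condition, yet the sample score of $X_1$ is negligible at the model that the algorithm selects.

Three matters remain unresolved. The two theorems differ by a factor $(\log s)^{1/2}$ in signal size. The corollary does not decide the boundary $\alpha=\alpha^*$. Finally, the example is an asymptotic worst case with a large, though bounded, condition number. We do not know whether nearly orthogonal designs can have a blind interval of the same order.

## Supporting Information

Positive constants $c,C$ do not depend on $n$ and may change between occurrences. Besides the inequalities of Hoeffding and Paley–Zygmund, we use three standard results.

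- *Bernstein.* If $EZ=0$ and $E|Z|^q\le q!\,v a^{q-2}/2$ for $q\ge2$, then $P\{|\mathbb E_nZ|>(2vt/n)^{1/2}+at/n\}\le2e^{-t}$.
- *Matrix Chernoff* (Tropp, 2012). Under (B) and (D), for fixed $S$ with $|S|\le k\le\rho$, the eigenvalues of $\mathbb E_n(\mathbf X_S\mathbf X_S^{\mathrm T})$ lie in $[\kappa_{\min}/2,2\kappa_{\max}]$ with probability at least $1-2k\exp\{-n\kappa_{\min}/(8K^2k)\}$.
- *Khinchin* (Szarek, 1976). A linear combination $Z$ of independent symmetric signs satisfies $E|Z|\ge(EZ^2/2)^{1/2}$.

### S.1 Proof of Theorem 3.1

On $\{\|\boldsymbol\beta\|_1\le L+2\}$, the quantity $b''(\mathbf X^{\mathrm T}\boldsymbol\beta)$ lies between two positive constants. Put $\Delta(S)=E\ell(\boldsymbol\beta_*)-E\ell(\boldsymbol\beta_S^*)$ and $\mathbf h_S=\boldsymbol\beta^*_S-\boldsymbol\beta_*$. Let $\mathbf z_S$ be the part of $\boldsymbol\beta_*$ outside $S$, so that $\|\mathbf z_S\|\le\|\mathbf h_S\|$.

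**Lemma 1.** *Assume* (A)–(D)*. If $\mathcal M\not\subseteq S$ and $|S\cup\mathcal M|\le\rho$, then*
$$c\|\mathbf h_S\|^2\le\Delta(S)\le D_S\|\mathbf z_S\|_1, \tag{3}$$
$$\Delta(S)-\Delta(S\cup\{j\})\ge c\,g_j(S)^2, \tag{4}$$
$$\sum_{j\in T}g_j(S)^2\le C\|\mathbf h_S\|^2\qquad(|T|\le\rho). \tag{5}$$
*Moreover, $D_S\ge c\beta_{\min}$, where $\beta_{\min}=\min_{j\in\mathcal M\setminus\{0\}}|\beta_{j*}|$. If* (E) *holds, then $s\delta\le C$.*

*Proof.* Strong concavity about $\boldsymbol\beta_*$ gives the first inequality in (3). The tangent inequality at $\boldsymbol\beta_S^*$ gives the second, since $g_j(S)=0$ for $j\in S$.

Changing coordinate $j$ of $\boldsymbol\beta_S^*$ by $t\in[-1,1]$ raises $E\ell$ by at least $tg_j(S)-Ct^2$. The scores are bounded, so this gives (4). For a unit vector $\mathbf v$ supported on $T$,
$$|\mathbf v^{\mathrm T}\mathbf g(S)|\le CE|(\mathbf X^{\mathrm T}\mathbf v)(\mathbf X^{\mathrm T}\mathbf h_S)|\le C\|\mathbf h_S\|,$$
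which gives (5).

The bound on $D_S$ follows from (3) and $\|\mathbf z_S\|_1\le\|\mathbf h_S\|^2/\beta_{\min}$. Finally, take $S=\mathcal M\setminus\{j\}$. By (4) and comparison with $\boldsymbol\beta_*-\beta_{j*}\mathbf e_j$, we have $c\delta^2\le\Delta(S)\le C\beta_{j*}^2$. Hence $s\delta\le C\|\boldsymbol\beta_*\|_1\le CL$. ∎

**Lemma 2.** *Assume* (A)–(D)*. Let $\mathcal F$ be a nonrandom family of models of size at most $k\le\rho$. Suppose that $t\ge k+\log|\mathcal F|+\log p$ and $kt=o(n)$. With probability tending to one, for every $S\in\mathcal F$ the fit exists and*
$$\|\widehat{\boldsymbol\beta}_S-\boldsymbol\beta_S^*\|+\|\widehat{\mathbf g}(S)-\mathbf g(S)\|_\infty\le C(t/n)^{1/2},\qquad \ell(\widehat{\boldsymbol\beta}_S)-\ell(\boldsymbol\beta_S^*)\le Ct/n.$$
*On the same event, whenever $S$ and $S\cup\{j\}$ belong to $\mathcal F$,*
$$c\,\widehat g_j(S)^2\le u_j(S)\le\bar u_j(S)\le C\,\widehat g_j(S)^2. \tag{6}$$
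*The constants do not depend on $\mathcal F$.*

*Proof.* Put $e_S=Y-\mu(\mathbf X^{\mathrm T}\boldsymbol\beta_S^*)$. For a unit vector $\mathbf v$ supported on $S$, the variable $e_S\mathbf X^{\mathrm T}\mathbf v$ is centered. It satisfies Bernstein's condition with $v=C$ and $a=Ck^{1/2}$. A $1/2$-net of size at most $5^k$ and a union bound give
$$\max_{S\in\mathcal F}\|\mathbb E_n(e_S\mathbf X_S)\|\le C(t/n)^{1/2}.$$
The same bound holds for $\max_{S,j}|(\mathbb E_n-E)(e_SX_j)|$. The matrix Chernoff bound holds simultaneously over $\mathcal F$, because $t=o(n/k)$.

Thus $\ell$, restricted to $S$, is uniformly strongly concave on $\{\|\boldsymbol\beta\|_1\le L+1\}$. This set contains the ball of radius $k^{-1/2}$ about $\boldsymbol\beta_S^*$, and the gradient at its center is $o(k^{-1/2})$. The maximizer therefore lies in this ball and satisfies the stated coefficient and likelihood bounds. By Cauchy–Schwarz, replacing $\boldsymbol\beta_S^*$ with $\widehat{\boldsymbol\beta}_S$ changes each sample score by at most $C(t/n)^{1/2}$.

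The first inequality in (6) follows as (4) did, and the second is immediate. For the third, use strong concavity between the two fits. At $\widehat{\boldsymbol\beta}_S$, the gradient restricted to $S\cup\{j\}$ is $\widehat g_j(S)\mathbf e_j$. ∎

By (6), there is a constant $c_0\in(0,1/2]$ such that each of the three rules selects a variable with
$$|\widehat g_j(S)|\ge2c_0\|\widehat{\mathbf g}(S)\|_\infty, \tag{7}$$
provided $\mathcal F$ contains $S$ and all its one-variable extensions. Call a step $S\to S\cup\{j\}$ *admissible* if $\mathcal M\not\subseteq S$ and $|g_j(S)|\ge c_0\|\mathbf g(S)\|_\infty$. This definition does not involve the sample.

**Lemma 3.** *Assume* (A)–(D) *with $\rho\ge C_0s$ and $C_0$ sufficiently large. Every admissible path from $\{0\}$ has at most $C_1s$ steps, for an integer constant $C_1$. At most $(Cs)^{Cs}$ models lie on such paths.*

The length bound is a version of the theorem of Zhang (2011b) for approximate maximizers. We include a proof.

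*Proof.* Consider a path with $k\le\rho-s-1$ steps. Give step $i<k$ the level $a\in\mathbb Z$ for which $2^{-a-1}<\Delta(S_i)\le2^{-a}$. Levels do not decrease along the path. Give each true variable the level of the last $i<k$ at which it is absent from $S_i$. Let $s_a$ be the number of true variables of level $a$.

These $s_a$ variables are all absent at the first step of level $a$. By (3), their absolute coefficients sum to at most $C(s_a2^{-a})^{1/2}$. At any step of level $a$, every absent true variable has level at least $a$. Cauchy–Schwarz gives
$$\|\mathbf z_{S_i}\|_1^2\le C2^{-a}H_a,\qquad H_a=\sum_{a'\ge a}s_{a'}2^{-(a'-a)/2}.$$
By (3) and (4), such a step lowers $\Delta$ by at least $c2^{-a}/H_a$. All steps of level $a$ together lower it by at most $2^{-a}$. Therefore $k\le C\sum_aH_a\le C_1s$. For large $C_0$, this also excludes longer paths, by considering their initial segments.

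At a model on such a path that does not contain $\mathcal M$, (3) gives $\|\mathbf g(S)\|_\infty\ge c\|\mathbf h_S\|/s^{1/2}$. By (5), any set of at most $\rho$ admissible choices has at most $Cs$ members. Since $\rho>Cs$, there are at most $Cs$ choices in all. The count follows. ∎

*Proof of Theorem 3.1.* Let $\mathcal F$ consist of the models in Lemma 3 and all their one-variable extensions. Apply Lemma 2 with $t=C(s\log s+\log p)$. Here $t=o(n\delta^2)$, and $st=o(n)$ because $s\delta\le C$.

The score errors are $o(\delta)$. Hence (7) and (E) show inductively that every step taken before $\mathcal M$ is covered is admissible. Coverage thus occurs by step $k_1=C_1s$. By (6), each step up to coverage gains at least $c\delta^2$, so (1) does not stop the procedure earlier.

For the size bound, apply Lemma 2 to all supersets of $\mathcal M$ of size at most $2k_1+1$, with $t=Ck_1\log p$. This is allowed because $s^2\log p\le C\delta^{-2}\log p=o(n)$. If step $2k_1$ were accepted, then
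$$k_1\eta\log p/n\le\ell(\widehat{\boldsymbol\beta}_{S_{2k_1}})-\ell(\widehat{\boldsymbol\beta}_{S_{k_1}})\le\ell(\widehat{\boldsymbol\beta}_{S_{2k_1}})-\ell(\boldsymbol\beta_*)\le Ck_1\log p/n.$$
This is impossible for large $\eta$. ∎

### S.2 Proof of Theorem 3.2

All estimates in this subsection are uniform over the cube (2). The variables $X_1,V,U,W$ and the fillers form an orthonormal basis of a subspace of $L^2$, with inner product $\langle Z,Z'\rangle=E(ZZ')$.

*Proof of part* (i). The covariates are bounded by 2. Order them in five blocks: $X_1$, signals, sensors, other decoys and fillers. The matrix expressing them in the basis is block triangular. Its diagonal blocks and their inverses have norms bounded in terms of $\varepsilon$.

The column belonging to $X_1$ has squared norm at most $C(1+\sum_rm_r/m+\sum_rc_r^2)=O(1)$. Apart from that column, every row and column has boundedly many nonzero entries, all bounded. The matrix and its inverse therefore have bounded norms, which proves (D).

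Fillers have least false coefficient zero, by Jensen's inequality. For $S\subseteq\mathcal D\cup\{0\}$, the function $E\ell$ is uniformly strongly concave on a ball of radius $cm^{-1/2}$ about zero. Its gradient at zero has norm $O(\|\boldsymbol\beta_*\|)=O(mn^{-1/2})=o(m^{-1/2})$. Consequently $\|\boldsymbol\beta_S^*\|_1=O(m^{3/2}n^{-1/2})\to0$. This proves (A), and hence (C). Lemma 1 gives (E). ∎

Write $\xi(Z)=\mathbb E_n(Ze)$ and $\vartheta=(\sigma_0/n)^{1/2}$, so that $m^{1/2}\vartheta=\sigma_0\gamma_n$.

**Lemma 4.** *With probability tending to one, the following hold.*

(a) *$|\xi(Z)|\le\tau$ for $Z=1$, for $Z=X_1$, and for every $V$, $U$ and $W$. Also $\sum_W\xi(W)^2\le25m\vartheta^2$.*

(b) *For every stage and direction, the average of $\max\{\xi(W_j),\xi(W_{j'})\}$ over the $m_r$ twin pairs $(j,j')$ lies in $[0.49\vartheta,0.71\vartheta]$.*

(c) *Every filler has $|\xi(X_j)|\le\{1+o(1)\}(2\sigma_0)^{1/2}\nu$. At least $n^{1/3}$ fillers have $|\xi(X_j)|\ge c\nu$.*

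*Proof.* The true linear predictor tends to zero uniformly. Hence $Ee^2\to\sigma_0$, and $\widehat v=\mathbb E_ne^2\to\sigma_0$ in probability. Bernstein's inequality gives the first bound in (a).

The $W$ variables and the fillers are independent of the errors. Given the errors, their $\xi$ values are independent and identically distributed sums of signs, with variance $\widehat v/n$ and fourth moment at most $3(\widehat v/n)^2$. Chebyshev's inequality gives the rest of (a).

The maximum of two such values has conditional mean $E|\xi-\xi'|/2$. By Khinchin's inequality, this lies between $1/2$ and $1/\sqrt2$ times $(\widehat v/n)^{1/2}$. Its variance is at most $2\widehat v/n$. Since $\sum_r1/m_r\to0$, Chebyshev's inequality and a union bound give (b).

Hoeffding's inequality gives the upper bound in (c). For the lower bound, split the sample into $q=\lfloor(\log p)/7\rfloor$ nearly equal blocks. With probability $1-O(q^2/n)$, every block has $\sum e_i^2\ge\sigma_0n/(2q)$. Given such errors, symmetry and the Paley–Zygmund inequality show that a filler's block sum $\sum X_{ij}e_i$ is at least $\{\sigma_0n/(4q)\}^{1/2}$ with probability at least $1/24$.

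Each filler therefore has $\xi(X_j)\ge\{\sigma_0q/(4n)\}^{1/2}$ with conditional probability at least $24^{-q}\ge p^{-1/2}$. There are at least $p/2$ conditionally independent fillers, which proves (c). ∎

We next replace the likelihood calculations by Euclidean projections. Put
$$f=\sigma_0\mathbf X^{\mathrm T}\boldsymbol\beta_*+\sum_{Z\text{ in the basis}}\xi(Z)Z,\qquad g_j^\circ(S)=\langle X_j,f-\Pi_Sf\rangle,$$
where $\Pi_S$ projects onto the span of $\{X_j:j\in S\setminus\{0\}\}$. Let $I_j(S)$ denote $(2\sigma_0u_j)^{1/2}$ for SC, $|\widehat g_j|$ for OMP, and $(2\sigma_0\bar u_j)^{1/2}$ for FR. Each rule maximizes its own $I_j(S)$.

Put $\pi_j(S)=1$ for SC and OMP, and $\pi_j(S)=\|X_j-\Pi_SX_j\|$ for FR. By (D), $c\le\pi_j(S)\le1$ for $j\notin S$.

**Lemma 5.** *With probability tending to one, the following hold for all three rules, uniformly in $S$ and $j\notin S$, and all fits involved exist.*

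(a) *If $S\cup\{j\}$ contains no filler, then*
$$\widehat g_j=g_j^\circ+o(n^{-1/2}),\qquad I_j=\{1+O(mn^{-1/2})\}|\widehat g_j|/\pi_j.$$

(b) *If $S\cup\{j\}$ contains at most $n^{1/3}$ fillers, then*
$$\widehat g_j=g_j^\circ+o(\nu),\qquad I_j=\{1+o(1)\}|\widehat g_j|/\pi_j.$$

*Proof.* Take $t=0$ for (a), and $t=\lfloor n^{1/3}\rfloor$ for (b). Let $T$ range over the sets consisting of $\mathcal D\cup\{0\}$ and $t$ fillers. Put
$$R=mn^{-1/2}+t^{1/2}\nu,\qquad \omega=\{(m\log n+t\log p)/n\}^{1/2}=O(R).$$
We work in the ball $\|\boldsymbol\beta\|\le C'R$ of vectors supported on $T$, with $C'$ a large constant. On this ball, $|\mathbf X^{\mathrm T}\boldsymbol\beta|\le C(m+t)^{1/2}R=o(1)$.

Let $\Sigma=E(\mathbf X_T\mathbf X_T^{\mathrm T})$ and $\Psi_n(\boldsymbol\beta)=\mathbb E_n[\mathbf X_T\{\mu(\mathbf X^{\mathrm T}\boldsymbol\beta)-\mu(0)\}]$, and let $\Psi=E\Psi_n$. Every $\mathbf X^{\mathrm T}\mathbf v$ has sub-Gaussian norm at most $C\|\mathbf v\|$. Products of two such variables satisfy Bernstein's condition. Union bounds over $T$ and over nets of mesh $n^{-2}$ give, with probability tending to one,
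$$\|\mathbb E_n(\mathbf X_T\mathbf X_T^{\mathrm T})-\Sigma\|_{\mathrm{op}}\le C\omega,\qquad \sup_{\boldsymbol\beta}\|\Psi_n(\boldsymbol\beta)-\Psi(\boldsymbol\beta)\|\le CR\omega. \tag{8}$$
The logarithm of the total net size is $O(n\omega^2)$. The discretization error is negligible because the relevant Lipschitz constants are $O(|T|)$.

It follows that $-\nabla^2\ell=\sigma_0\Sigma+o(1)$ in operator norm on the ball. When $t=0$, the error is $O(R)$. To see this, note that for unit $\mathbf v$, the variable $|\mathbf X^{\mathrm T}\mathbf v|^3$ is at most $Cm^{3/2}$ and has bounded second moment. Since $m^{5/2}=o(n)$, Bernstein's inequality and a $1/2$-net give $\sup_{\mathbf v}\mathbb E_n|\mathbf X^{\mathrm T}\mathbf v|^3\le C$. Hölder's inequality then bounds $\mathbb E_n\{(\mathbf X^{\mathrm T}\mathbf v)^2|\mathbf X^{\mathrm T}\boldsymbol\beta|\}$ by $CR$.

The gradient on $T$ is
$$\nabla\ell(\boldsymbol\beta)=\{\xi(X_j)\}_{j\in T}+\Psi_n(\boldsymbol\beta_*)-\Psi_n(\boldsymbol\beta). \tag{9}$$
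By Lemma 4 and the first bound in (8), its norm at zero is $O(R)$, with a constant independent of $C'$. Strong concavity now shows that all fits on subsets of $T$ exist. These fits, their gradients and the offset maximizers are all $O(R)$, again with constants independent of $C'$.

Compare $\ell$ with its upper and lower quadratic approximations at $\widehat{\boldsymbol\beta}_S$, and maximize over $\{j\}$ or over $S\cup\{j\}$. For large $C'$ the maximizers stay in the ball. This proves the formulas for $I_j$, since the $j$th diagonal entry of $\Sigma_{S\cup\{j\}}^{-1}$ is $\|X_j-\Pi_SX_j\|^{-2}$.

For the scores, write $\mathbf X^{\mathrm T}\boldsymbol\beta=\beta_0+x$. If $x'$ is a unit vector in the span of the basis, symmetry gives $Ex'=E(x'x^2)=0$. Taylor expansion yields
$$E[x'\{\mu(\beta_0+x)-\mu(0)\}]=\sigma_0\langle x',x\rangle+O(|\beta_0|R+R^3),$$
$$E\{\mu(\beta_0+x)-\mu(0)\}=\sigma_0\beta_0+O(R^2).$$
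Apply these to the truth and to the fit $\widehat\beta_0+\widehat x$ on $S$. The intercept equation in (9) gives $\widehat\beta_0=O(\tau+R^2)$. The remaining coordinates of (9) equal $\langle X_j,f-\sigma_0\widehat x\rangle$, up to a vector of Euclidean norm $O(R\omega+R^3)$.

These coordinates vanish on $S$, so (D) gives $\|\Pi_Sf-\sigma_0\widehat x\|=O(R\omega+R^3)$. Hence $\widehat g_j=g_j^\circ+O(R\omega+R^3)$. In case (a),
$$R\omega+R^3=n^{-1/2}\{(m^3\log n/n)^{1/2}+m^3/n\}=o(n^{-1/2}).$$
In case (b), $R=o(n^{-1/6})$ and $\omega=O(n^{1/6}\nu)$, so the error is $o(\nu)$. ∎

From now on we work on the events of Lemmas 4 and 5. Since $\gamma_nmn^{-1/2}=o(n^{-1/2})$, part (a) of Lemma 5 gives
$$I_j=|g_j^\circ|/\pi_j+o(n^{-1/2})\qquad\text{whenever } g_j^\circ=O(\gamma_n). \tag{10}$$
Before any filler is recruited, every filler has $I_j=O(\nu)=o(\gamma_n)$.

**Lemma 6.** *The path completes stages $1,\dots,J$ in order. Within a stage, it recruits exactly the following:*

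1. *one sensor, of some direction $d$;*
2. *for each cell $l\ge1$, one pusher of direction $d$, then $P_l$, then $Q_l$, with $l$ increasing if $d=1$ and decreasing if $d=-1$;*
3. *the closer, then $P_0$, then $Q_0$.*

*Proof.* Put $v=6\sigma_0\gamma_n/\varepsilon^2=2\sigma_0\varepsilon B\gamma_n$. We measure scores in units of $\varepsilon v$. The constants in the $O(\varepsilon)$ terms of this proof are absolute.

By Lemma 4(a), the component of $f$ along $X_1$ and the $W$ variables has norm at most $6\sigma_0\gamma_n=\varepsilon^2v$. It changes any score by at most $\varepsilon$ units. The filler component does not affect scores in $\mathcal D$. By (2) and Lemma 4(a), each $V$ coordinate of $f$ is $v+O(\varepsilon^2v)$, and each $U$ coordinate is $O(\varepsilon^2v)$.

Let $f'$ be the component of $f$ along the $V$ and $U$ variables of incomplete cells. Let $\chi_l$ indicate that cell $l$ is incomplete. Define $\chi_-$ likewise for cell 0 of the preceding stage, with $\chi_-=0$ in stage 1. Up to $O(\varepsilon)$, the *raw scores* $\langle X_j,f'\rangle/(\varepsilon v)$ are:

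| Variable | Raw score |
|---|---|
| $X_1$ | $0$ |
| $P_l$, $Q_l$ | $\chi_l$ |
| sensor | $1.1(\chi_0-\chi_-/2)$ |
| initial pusher | $0.65\chi_l$ |
| other pusher | $1.2(\chi_l-\chi_{l-d}/2)$ |
| closer | $1.15(\chi_0-\chi_1/2)$ |

Suppose that the path has followed the stated order so far. The recruited span is then the sum of two spaces. The first is spanned by the $V$ and $U$ variables of complete cells and by certain $N_j$, and it is orthogonal to $f'$. The second is spanned by at most four variables: the current sensor, the current initial pusher, and the decoy and $P_l$ of a cell in progress.

Project these variables off the first space. Up to $O(\varepsilon)$, they become their *leading parts*:

- $W^d$ for the sensor;
- $-W^d/2-\chi_lU_l/2+W_j/\sqrt2$ for the initial pusher, where $l$ is its cell;
- $-U_l/2+\sqrt3W_j/2$ for another decoy;
- $U_l$ for $P_l$.

The Gram matrix of the leading parts has an absolutely bounded inverse. Let $y$ be the vector in their span whose inner products with them equal the corresponding raw scores. Every candidate in $\mathcal D$ then has
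$$g_j^\circ/(\varepsilon v)=\text{raw score}-\langle X_j,y\rangle+O(\varepsilon).$$
We examine four cases, omitting the $O(\varepsilon)$ terms.

*Case 1: a stage is about to begin.* Here $y=0$. The two sensors of this stage score $1.1$, and the remaining signals score $1$. All other absolute scores are at most $0.65$.

*Case 2: a sensor of direction $d$ has entered, and no cell is in progress.* The $W^d$ coordinate of $y$ is $1.1$. This adds $0.55$ to the initial pushers of direction $d$, and $y$ affects no other candidate.

If some cell $l\ge1$ is incomplete, the two direction-$d$ pushers of the next cell score $1.2$. The closer scores at most $1.15$, the unused sensor $1.1$, and the remaining signals $1$. All other absolute scores are at most $0.65$. Once every cell $l\ge1$ is complete, the closer leads with $1.15$.

*Case 3: the pusher or closer of cell $l$ has just entered.* The $U_l$ coordinate of $y$ is $-z/2$. Here $z=1.15$ for the closer and $z=1.2$ for a noninitial pusher. For an initial pusher, $-0.55+0.75z=0.65$, so $z=1.6$.

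Now $P_l$ scores $1+z/2\ge1.575$, while $Q_l$ scores $1-z/2\in[0.2,0.425]$. The other decoys involving $U_l$ lose $z/4$ and have absolute scores below $0.92$. All remaining scores are unchanged from Case 2.

*Case 4: $P_l$ has just entered.* The $U_l$ coordinate of $y$ is $1$. Thus $Q_l$ scores $2$, and the other decoys involving $U_l$ have absolute scores at most $1.7$. All remaining scores are again unchanged.

In each case the stated choices lead by at least $0.05$. For small $\varepsilon$ and large $n$, (10) proves the lemma for SC and OMP.

For FR, the scores are divided by $\pi_j\le1$, which cannot lower the leaders. We check the rivals.

- An unrecruited decoy has $\pi_j\ge w_j\ge1/\sqrt2-O(\varepsilon)$, since its $W_j$ is orthogonal to the recruited span. Absolute scores at most $0.65$ therefore stay below $1$. Those below $0.92$ in Case 3 stay below $1.4$.
- A signal or closer in a cell not yet begun has $\pi_j=1-O(\varepsilon)$, as does an unused sensor.
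- The recruited decoys have $\sum a_j^2\le\sum_rm_r/m+\sum_rc_r^2\le6$. Hence $\pi_1\ge(1+\sum a_j^2)^{-1/2}\ge7^{-1/2}$, and $X_1$ still scores $O(\varepsilon)$.
- The divisor of $Q_l$ is at least $(2/3)^{1/2}-O(\varepsilon)$ in Case 3. In Case 4 it is at most $\|P_l+Q_l\|=2\varepsilon$, so $Q_l$ leads.

Thus FR follows the same order. ∎

Let $S^{(r)}$ be the model just before stage $r$, and let $S^{(J+1)}$ be the model after the last stage. Its recruited variables span the same space as the $V$ and $U$ variables of the earlier stages together with the recruited $N_j=W_j+a_jX_1$. With sums taken over the recruited decoys, put
$$\Lambda_r=\sigma_0\beta_{1*}+\xi(X_1)-\sum a_j\xi(W_j).$$
The residual of $X_1$ on this space is $(X_1-\sum a_jW_j)/(1+\sum a_j^2)$. Therefore
$$g_1^\circ(S^{(r)})=\frac{\Lambda_r}{1+\sum a_j^2},\qquad 1\le1+\sum a_j^2\le7. \tag{11}$$

**Lemma 7.** *For $r=1,\dots,J+1$, we have $|\Lambda_r|\le\Gamma_r$.*

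*Proof.* Initially, $|\Lambda_1|\le\sigma_0\gamma_n+\tau\le\Gamma_1$. Suppose that $|\Lambda_r|\le\Gamma_r$.

The two sensors have positive scores, equal weights $w$ and equal divisors $\pi_j$. Their scores differ by
$$w\{\xi(W^{1})-\xi(W^{-1})+2c_rg_1^\circ(S^{(r)})\}.$$
If $|\Lambda_r|\ge\Gamma_r/4$, then (11) gives $2c_r|g_1^\circ|\ge c_r\Gamma_r/14>3\tau$. The noise difference is at most $2\tau$. By (10), the chosen direction is then $d=\operatorname{sign}(\Lambda_r)$.

When a twin pair is reached, its members also have positive scores, equal weights and equal divisors. Their scores differ by exactly $w_j\{\xi(W_j)-\xi(W_{j'})\}$. By (10), the chosen twin's $\xi$ value is within $o(n^{-1/2})$ of the larger value.

We have $m^{-1/2}m_r\vartheta=\{1+o(1)\}\Gamma_r/2$, uniformly in $r$. Lemma 4(b) therefore gives
$$\Lambda_{r+1}=\Lambda_r-d\,\theta_r\Gamma_r-dc_r\xi(W^d),\qquad 0.24\le\theta_r\le0.36.$$
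The last term has absolute value at most $\varepsilon\tau\le0.02\Gamma_r$.

If $|\Lambda_r|\ge\Gamma_r/4$, the move is against the sign of $\Lambda_r$, and $|\Lambda_{r+1}|\le0.78\Gamma_r$. Otherwise $|\Lambda_{r+1}|\le(0.25+0.36+0.02)\Gamma_r$. Both bounds are below $\Gamma_{r+1}=0.8\Gamma_r$. ∎

*Proof of part* (ii). By Lemma 7 and the definition of $J$,
$$|g_1^\circ(S^{(J+1)})|\le\Gamma_{J+1}<50\tau/\varepsilon.$$
At this model all cells are complete. The $V$ and $U$ coordinates of the residual of $f$ vanish. Each $W_j$ coordinate equals $\xi(W_j)$ or $-a_jg_1^\circ$. Thus every remaining variable in $\mathcal D$ has $g_j^\circ=O(\tau)=o(\nu)$.

Recruiting fillers does not change these values, and an unrecruited filler has $g_j^\circ=\xi(X_j)$. By Lemmas 4(c) and 5(b), until step $\lfloor n^{1/3}\rfloor$ some unrecruited filler has $I_j\ge c\nu$, while every candidate in $\mathcal D$ has $I_j=o(\nu)$. Only fillers enter after $S^{(J+1)}$ during this period. ∎

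*Proof of part* (iii). Every step in Lemma 6 has $|\widehat g_j|\ge c\gamma_n$. By Lemma 5(a), its refitted gain is at least $cm/n$. Since $\log p=o(m)$, the EBIC accepts all these steps. Including the intercept, the resulting model has $1+3\sum_rm_r+4J\le16m$ members.

The next candidate is a filler, so its FR divisor is one. Lemmas 4(c) and 5(b) give $2\bar u_j\le\{2+o(1)\}\nu^2$. As $\eta>1$, rule (1) stops with $\widehat{\mathcal M}=S^{(J+1)}$. ∎

*Proof of part* (iv). The sample covariance of $X_j$ and $Y$ is $\widehat g_j(\{0\})=\langle X_j,f\rangle+o(\nu)$. This is of order $\gamma_n$ for signals, equals $\sigma_0\beta_{1*}+o(\nu)$ for $X_1$, and is $O(\nu)$ for fillers. Every true variable therefore ranks ahead of every filler, and $|\mathcal D|\le32m$. ∎

### S.3 Proof of Corollary 3.1

Suppose that $\alpha<\alpha^*$. Lemma 1 gives $s=O(n^\alpha)$. Hence $s\log s+\log p=o(n^{1-2\alpha})$, and Theorem 3.1 applies.

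Suppose that $\zeta<1/3$ and $\alpha>1/3$. Apply Theorem 3.2 with $m=\lfloor n^{1/3}/\log n\rfloor$ and $\beta_{1*}=\gamma_n$. Since $\gamma_n/n^{-\alpha}\to\infty$, Condition (E) holds with $\delta=n^{-\alpha}$. Part (iii) gives the failure.

The remaining case is $\alpha>(1-\zeta)/2$. Take independent symmetric signs as covariates, with a single nonzero coefficient $\beta_{1*}=Cn^{-\alpha}=o(\nu)$. Conditions (A)–(E) hold for a suitable $C$. With probability tending to one, $\widehat g_1(\{0\})=o(\nu)$. Hoeffding's inequality, conditionally on the responses, bounds the other scores by $\{1+o(1)\}(2\sigma_0)^{1/2}\nu$.

By Lemma 2, all fits with at most one covariate tend to zero uniformly. By Hoeffding's inequality, their sample Gram matrices tend uniformly to the identity. Quadratic comparison gives $2\max_j\bar u_j(\{0\})\le\{2+o(1)\}\nu^2$. Since $\eta>1$, the procedure returns $\{0\}$ with probability tending to one. ∎
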